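# Differential inclusions with noncharacteristic singularities in the state

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — We prove Hamiltonian necessary conditions for free-time problems governed by bounded, convex-valued differential inclusions which need not be Lipschitz in the state. The state enters through coefficients whose singularities are transversal to every admissible velocity. A state constraint is allowed, provided it is inactive at the endpoints.

When the Hamiltonian has Lipschitz derivatives in the state, the coefficients and the nonzero costate, it suffices that the coefficients be $\beta$-Hölder and the time dependence $\alpha$-Hölder, with $\alpha\le\beta$ and $\alpha+\beta>1$. The adjoint equation then holds in the sense of Young. When the Hamiltonian is only Lipschitz, and measurable in time, we treat layered coefficients of bounded variation whose jumps are met one at a time, away from the endpoints and from the constraint boundary.

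The threshold is exact. For $\alpha,\beta\in(0,1)$ with $\alpha+\beta\le1$, there is a planar problem in which the first component of every admissible arc is a uniform limit of first components of strong local minimizers.

*Key words:* Differential inclusions, free time, non-Lipschitz dynamics, Young integral, essential values.

## I. INTRODUCTION

Suppose that $l(T,x(T))$ is to be minimized over times $T>0$ and arcs $x$ subject to

$$\dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad x(0)=x_0,\qquad (T,x(T))\in S. \tag{1.1}$$

Loewen, Clarke and Vinter [17] obtained Hamiltonian necessary conditions for this problem when $F$ is only measurable in $t$. They explain, citing Ioffe and Tikhomirov [16], why the older device of treating time as a state variable is then unavailable: the dynamics must be Lipschitz in every state variable. That requirement persists, in localized forms, in the later theory [3], [8]. We ask whether it is needed for a state variable which advances like a clock.

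To see what is involved, let $F(t,x)=G(t,x,m(x_1))$, where $G$ is smooth in its last two arguments and every velocity has $\dot x_1\ge c>0$. Let $H(t,x,w,p)$ be the support function of $G(t,x,w)$. The adjoint equation contains the term $H_w\,m'(x_1)$, which is meaningless if $m$ is nowhere differentiable. Formally, however, $m'(x_1)\,dt=dm(x_1(t))/\dot x_1$, and the equation becomes

$$dp=-H_x\,dt-\frac{H_w}{H_{p_1}}\,(1,0,\dots,0)\,dm(x_1(t)). \tag{1.2}$$

If $G$ is Lipschitz in $t$, one may take $x_1$ as independent variable and return to the measurable theory. No such exchange helps when the data are rough in both $t$ and $x_1$, or in several directions of the state. In (1.2) the integrand is only as regular as the time dependence, and the integrator only as regular as $m$. This suggests that regularity in the state can be traded for regularity in time. We prove that it can, and find the exact rate of exchange.

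Theorem 2.1 establishes (1.2), for Hamiltonians which are otherwise smooth, when the two Hölder exponents obey $\alpha\le\beta$ and $\alpha+\beta>1$. The medium need not be layered. For instance, it may be any bounded $C^\beta$ solution of a wave equation whose propagation speed exceeds the bound on the velocities. Theorem 2.2 treats the limiting case of measurable time dependence, nonsmooth Hamiltonians and layers of bounded variation. Theorem 2.3 shows that for $\alpha+\beta\le1$ local minimizers can be so abundant that no necessary condition which is closed under uniform limits restricts $x_1(\cdot)$ at all.

The closest earlier results for non-Lipschitz dynamics are the multiprocess and hybrid maximum principles [9], [14], [1], [2], which concern finitely many crossings of interfaces. Mollification is used for that purpose in [14] and [2]. Sussmann [18] replaces the adjoint equation by generalized differentials of the reference flow, whose existence is assumed. In the rough maximum principle of [11] the irregular object is a driving signal, and the vector fields are smooth in the state. In [4] a drift of bounded variation is handled with the help of noise. We know of no earlier adjoint equation for deterministic problems with the Hölder state dependence considered here.

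Several ideas are borrowed. That transversality compensates for discontinuity in an ordinary differential equation is due to Bressan [5]. Our integral is a nonlinear Young integral [20], [6], [15], estimated by the sewing argument of [13], [12]. The exponent $1/2$ also occurs, for uniqueness of trajectories of random Hölder fields with sweeping, in [10]. The integral penalization of the state constraint comes from [17]. The use of widely separated frequencies in Section VI is in the spirit of Young's example [20] for the critical exponents.

Our method is to smooth the data, apply the Lipschitz theory, and bound the resulting costates independently of the smoothing. The costates are not controlled by any Lipschitz rank, and this bound is the main point.

### Essential values and Riemann sums

Let $f$ be real, bounded and measurable. As in [17], $\operatorname{ess}_{s\to t}f(s)$ is the set of $y$ such that $\{s:|s-t|<\varepsilon,\ |f(s)-y|<\varepsilon\}$ has positive measure for all $\varepsilon>0$. Its convex hull is the interval between the essential lower and upper limits of $f$ at $t$. Hence it contains every limit of weighted averages of $f$ over intervals shrinking to $t$.

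For $H(s,X)$ measurable in $s$ and locally Lipschitz in $X$, uniformly in $s$, put

$$\sigma_r(s,X;Y)=\sup\{\varepsilon^{-1}[H(s,X'+\varepsilon Y)-H(s,X')]:|X'-X|<r,\ 0<\varepsilon<r\}.$$

The generalized gradient $\partial H(t,X)$ of [7] consists of the $\zeta$ with $\langle\zeta,Y\rangle\le\inf_r\sigma_r(t,X;Y)$ for all $Y$. We define the *essential gradient* by

$$\partial^eH(t,X)=\Big\{\zeta:\langle\zeta,Y\rangle\le\inf_{r>0}\ \operatorname*{ess\,sup}_{|s-t|<r}\sigma_r(s,X;Y)\ \ \forall Y\Big\}.$$

It is compact and convex. It equals $\{\nabla H(t,X)\}$ if $\nabla H$ exists and is jointly continuous near $(t,X)$.

**LEMMA 1.1.** — *Let $\alpha,\beta>0$, $\alpha+\beta>1$ and $A\ge0$, and let $\mu$ be a finite nonnegative measure. Put $E(s,t)=(t-s)^\beta\{A(t-s)^\alpha+\mu(s,t]\}$. Suppose that on some interval*

$$|\Xi(s,t)-\Xi(s,u)-\Xi(u,t)|\le E(s,t)\qquad(s\le u\le t).$$

*If the sums $\sum\Xi(t_n,t_{n+1})$ over the dyadic partitions of $[s,t]$ converge to $I$, then $|I-\Xi(s,t)|\le C(\alpha,\beta)E(s,t)$.*

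*Proof.* — Passing from $2^n$ to $2^{n+1}$ subintervals changes the sum by at most $2^{n(1-\alpha-\beta)}A(t-s)^{\alpha+\beta}+2^{-n\beta}(t-s)^\beta\mu(s,t]$. Sum over $n$. ////

## II. STATEMENT OF THE MAIN RESULTS

Fix an arc $\bar x:[\bar a,\bar b]\to\mathbb R^n$ and $0<\omega<(\bar b-\bar a)/2$. Arcs are extended by constants outside their intervals. The problem is

$$\begin{aligned}\min\{l(a,x(a),b,x(b)):\ &\dot x\in F(t,x)\text{ a.e. }[a,b],\quad (a,x(a),b,x(b))\in S,\\ &g(t,x(t))\le0\text{ on }[a,b],\\ &|a-\bar a|<\omega,\ |b-\bar b|<\omega,\ \|x-\bar x\|_\infty<\omega\}.\end{aligned}\tag{P}$$

We write $z=(t,x)$, $\bar z(t)=(t,\bar x(t))$, $\bar s=(\bar z(\bar a),\bar z(\bar b))$ and

$$\Omega_r=\{(t,x):\bar a-r<t<\bar b+r,\ |x-\bar x(t)|<r\},\qquad\Omega=\Omega_\omega.$$

The closed unit ball is $B$, the Hölder seminorm is $[\,\cdot\,]_\beta$, and $D_v=\partial_t+\langle v,\nabla_x\rangle$. The following hypotheses are always in force.

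**(H1)** $l$ is Lipschitz near $\bar s$ and $S$ is closed. The function $g$ is continuous on $\Omega$, Lipschitz of rank $K$ in $x$, and negative at $\bar z(\bar a)$ and $\bar z(\bar b)$.

**(H2)** $F(t,x)=G(t,x,w(t,x))$ for some $w:\Omega\to\mathbb R^d$. On $\Omega\times\mathbb R^d$ the sets $G(t,x,w)\subseteq KB$ are nonempty, compact and convex, measurable in $t$, and Lipschitz of rank $K$ in $(x,w)$.

**(H3)** $(\bar a,\bar b,\bar x)$ solves (P).

Put $H(t,x,w,p)=\max\{\langle p,v\rangle:v\in G(t,x,w)\}$. We use the limiting subdifferential $\partial l$, the limiting normal cone $N_S$, and the set

$$\partial_x^+g(t,x)=\operatorname{co}\{\lim\gamma_i:\gamma_i\in\partial_xg(t_i,x_i),\ (t_i,x_i)\to(t,x),\ g(t_i,x_i)>0\}.$$

A *multiplier set* consists of scalars $\lambda\ge0$, $h$, $k$, a bounded right-continuous function $p$, a Borel function $\gamma$ and a nonnegative measure $\mu$ on $[\bar a,\bar b]$. We require $\lambda+\|p\|_\infty+\|\mu\|>0$ and, writing $\bar w=w\circ\bar z$ and $X=(\bar x,\bar w,p)$,

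$$(-h,p(\bar a),k,-p(\bar b))\in\lambda\,\partial l(\bar s)+N_S(\bar s), \tag{2.1}$$

$$h\in\operatorname{co}\operatorname*{ess}_{t\to\bar a}H(t,X(\bar a)),\qquad k\in\operatorname{co}\operatorname*{ess}_{t\to\bar b}H(t,X(\bar b)), \tag{2.2}$$

$$\gamma(t)\in\partial_x^+g(\bar z(t))\ \ \mu\text{-a.e.},\qquad \operatorname{Supp}\mu\subseteq\{t:\partial_x^+g(\bar z(t))\ne\varnothing\}. \tag{2.3}$$

The jumps caused by $\mu$ are included in $p$. Taking $g\equiv-1$ removes the state constraint and forces $\mu=0$.

### Hölder coefficients

**(A1)** $H$ is differentiable in $(x,w,p)$ for $p\ne0$. For $|p|=|p'|=1$ its gradient obeys

$$|\nabla H(t,x,w,p)-\nabla H(t',x',w',p')|\le K(|t-t'|^\alpha+|x-x'|+|w-w'|+|p-p'|).$$

**(A2)** $[w]_\beta\le K$ on $\Omega$. For $j=1,\dots,d$ there are maps $W_j,R_j:\Omega\times\mathbb R^n\to\mathbb R^n$ with these properties. The map $R_j$ is continuous and bounded by $K$. The map $v\mapsto W_j(\cdot,v)$ is bounded by $K$ and Lipschitz of rank $K$, with values in $C^\beta(\Omega)$. For some $c>0$ and every $v$,

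$$D_vW_j(\cdot,v)=\nabla_xw_j+R_j(\cdot,v) \tag{2.4}$$

as distributions on the open set $\{z\in\Omega:\operatorname{dist}(v,F(z))<c\}$.

Hypothesis (A2) says that the distribution $\nabla_xw$ has Hölder primitives in the admissible directions. This is what we mean by *noncharacteristic*. It holds, for suitable $K$, in the following cases. In both, $v$ is truncated outside a suitable ball.

*Layers.* Let $w_j=m_j\circ\tau_j$, where $m_j\in C^\beta$, $\tau_j\in C^2(\mathbb R^{1+n})$, and $D_v\tau_j(z)\ge c_0>0$ for $v\in F(z)$. Let $\chi$ be smooth, bounded below by a positive number, and equal to the identity on $[c_0/2,\infty)$. Put $n_j=\nabla_x\tau_j/\chi(D_v\tau_j)$. Then $W_j=w_jn_j$ and $R_j=w_jD_vn_j$ satisfy (2.4).

*Waves.* Let $w_j\in C^\beta(\mathbb R^{1+n})$ be bounded, with $\partial_t^2w_j=c_0^2\Delta w_j$, and suppose the velocities are bounded by a constant less than $c_0$. The Fourier transform of $w_j$ is supported in the cone $|\sigma|=c_0|\xi|$. Near that cone $\sigma+\langle\xi,v\rangle$ does not vanish away from the origin. Split $w_j$ into a smooth low-frequency part $w_j^0$ and a remainder. Take $R_j=-\nabla_xw_j^0$, and obtain $W_j$ by applying to the remainder the multiplier $\xi/(\sigma+\langle\xi,v\rangle)$, cut off to a conic neighbourhood of the cone. This multiplier and its $v$-derivatives are smooth symbols of order zero, so they act boundedly on $C^\beta$ for $0<\beta<1$.

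**THEOREM 2.1.** — *Assume (H1)-(H3), (A1) and (A2), with $0<\alpha\le\beta<1$ and $\alpha+\beta>1$. Then there is a multiplier set such that $\dot{\bar x}(t)=v(t):=H_p(t,X(t))$ a.e. on $\{p\ne0\}$, and*

$$p(t)=p(\bar a)-\int_{\bar a}^tH_x(s,X(s))\,ds-I(t)+\int_{[\bar a,t]}\gamma\,d\mu. \tag{2.5}$$

*Here*

$$\begin{aligned}I(t)=\lim\sum_{n,j}&H_{w_j}(t_n,X(t_n))\{W_j(\bar z(t_{n+1}),v(t_n))-W_j(\bar z(t_n),v(t_n))\}\\&-\sum_j\int_{\bar a}^tH_{w_j}(s,X(s))R_j(\bar z(s),v(s))\,ds.\end{aligned} \tag{2.6}$$

*The limit exists as the mesh of the partition $(t_n)$ of $[\bar a,t]$ tends to zero. Terms containing $H_x$ or $H_{w_j}$ are zero where $p=0$. If $\mu=0$, then*

$$\max|p|\le C\min|p|,\qquad[p]_\beta\le C\max|p|, \tag{2.7}$$

*where $C$ depends only on $K,\alpha,\beta,n,d$ and an upper bound for $\bar b-\bar a$.*

Since $H$ is continuous here, (2.2) consists of two equations. If $w$ is smooth, the choice $W=0$, $R=-\nabla_xw$ turns (2.5) into the usual adjoint equation. For layers, expand the increment of $w_jn_j$ by the product rule. The terms containing increments of $n_j$ converge to the integral in (2.6) and cancel it. This leaves the Stieltjes integral

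$$I(t)=\sum_j\int_{\bar a}^t\frac{H_{w_j}}{D_v\tau_j}\,\nabla_x\tau_j\;d\bar w_j, \tag{2.8}$$

in agreement with (1.2).

### Coefficients of bounded variation

We now drop (A1) and (A2), and assume instead:

**(B1)** $w_j=m_j\circ\tau_j$, where $m_j$ is bounded, nondecreasing and right-continuous, and $\tau_j\in C^1(\mathbb R^{1+n})$. There is $c>0$ such that $D_v\tau_j(t,x)\ge c$ for all $(t,x)\in\Omega$, $w\in\mathbb R^d$ and $v\in G(t,x,w)$.

The Jordan decomposition reduces coefficients of bounded variation to monotone ones. Let $\nu_j=d\bar w_j$. We call $t\in[\bar a,\bar b]$ a *crossing time for $j$* if $m_j$ is discontinuous at $\tau_j(\bar z(t))$. Such times may be dense.

**(B2)** Each crossing time $t$ lies in $(\bar a,\bar b)$, belongs to only one index $j$, and obeys $g(\bar z(t))<0$.

**THEOREM 2.2.** — *Assume (H1)-(H3), (B1) and (B2). Then there are a multiplier set and bounded Borel functions $\xi,\pi,\eta_1,\dots,\eta_d$ such that*

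$$dp=-\xi\,dt-\sum_j\eta_j\nabla_x\tau_j\,d\nu_j+\gamma\,d\mu, \tag{2.9}$$

*and the following hold, the derivatives of $\tau_j$ being taken at $\bar z(t)$.*

*(a) $(\xi,\pi,\dot{\bar x})\in\partial H(t,X(t))$ a.e. Moreover $\eta_jD_{\dot{\bar x}}\tau_j=\pi_j$ a.e. with respect to the absolutely continuous part of $\nu_j$.*

*(b) For $\nu_j$-almost every $t$ which is not a crossing time, there is $(\xi',\pi',v')\in\partial^eH(t,X(t))$ with $\eta_j(t)D_{v'}\tau_j=\pi_j'$.*

*(c) At a crossing time $t$ for $j$,*

$$\eta_j(t)\,\nu_j(\{t\})\,\partial_t\tau_j\in\operatorname{co}\operatorname*{ess}_{s\to t}\{H(s,X(t+))-H(s,X(t-))\}.$$

Condition (c) is a law of refraction, and (b) is its infinitesimal form. When there are no coefficients $w$, we recover the conditions of [17] for bounded data and a state constraint which is always in force and inactive at the endpoints.

### The threshold

Given $\varphi\in C^\alpha([0,1];\mathbb R^3)$ and $\psi\in C^\beta([0,3];\mathbb R^3)$, consider the planar problem

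$$\min\{x_2(1):x(0)=0,\ \dot x\in(2,-\langle\varphi(t),\psi(x_1)\rangle)+B\}. \tag{Q}$$

The first components of its admissible arcs form the set $\mathcal Y=\{y:y(0)=0,\ 1\le\dot y\le3\}$, which is compact in the uniform metric. Let $\mathcal M\subseteq\mathcal Y$ be the set of first components of strong local minimizers.

**THEOREM 2.3.** — *Let $0<\alpha,\beta<1$.*

*(a) If $\alpha+\beta>1$, then $\mathcal M$ is bounded in $C^{1,\min(\alpha,\beta)}$ in terms of $\alpha$, $\beta$ and the Hölder norms of $\varphi,\psi$. In particular, it is nowhere dense in $\mathcal Y$.*

*(b) If $\alpha+\beta\le1$, there are $\varphi,\psi$ for which $\mathcal M$ is dense in $\mathcal Y$. When $\alpha+\beta=1$, such pairs are residual in the closure of the smooth pairs in $C^\alpha\times C^\beta$.*

In case (b), a necessary condition whose solutions form a uniformly closed set holds along some admissible arc above every $y\in\mathcal Y$. Since $\beta$ may be arbitrarily near $1$, this also shows why no Hölder condition of exponent $\beta<1$ can take the place of bounded variation in Theorem 2.2. The need for smoothness in (A1) is shown at the end of Section VI.

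## III. APPROXIMATE EXTREMALS

Call a triple $(a,b,x)$ *close* if $|a-\bar a|$, $|b-\bar b|$ and $\|x-\bar x\|_\infty$ are at most $\omega/4$. Let $F_i$ be multifunctions on $\Omega_{\omega/2}$ with Hamiltonians $H_i(t,x,p)$, and suppose the following.

(i) The $F_i$ have nonempty compact convex values in a fixed ball. Each is continuous in $t$ and Lipschitz in $x$, with a rank that may depend on $i$.

(ii) Every limit, as $i\to\infty$, of close $F_i$-trajectories is an $F$-trajectory.

(iii) Some $F_i$-trajectories $y_i$ on $[\bar a,\bar b]$ converge uniformly to $\bar x$.

**LEMMA 3.1.** — *Along a subsequence there are $F_i$-trajectories $(a_i,b_i,x_i)\to(\bar a,\bar b,\bar x)$, numbers $\lambda_i\ge0$, Lipschitz arcs $p_i$, measures $\mu_i\ge0$ with bounded densities $\dot\mu_i$, and functions $\gamma_i,r_i$, such that $|\gamma_i|\le K$, $\|r_i\|_\infty\to0$ and*

$$(-\dot p_i+\gamma_i\dot\mu_i+r_i,\ \dot x_i)\in\partial H_i(t,x_i,p_i)\ \text{ a.e.}, \tag{3.1}$$

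$$\lambda_i+\|p_i\|_\infty+\|\mu_i\|=1. \tag{3.2}$$

*The measure $\mu_i$ is carried by $\{t:g(t,x_i(t))\ge0\}$. We have $\lambda_i\to\lambda$, and $\mu_i\to\mu$, $\gamma_i\mu_i\to\gamma\mu$ weak\*, where (2.3) holds. Finally,*

$$\big(-H_i(a_i,x_i(a_i),p_i(a_i)),\ p_i(a_i),\ H_i(b_i,x_i(b_i),p_i(b_i)),\ -p_i(b_i)\big)$$

*converges to a point of $\lambda\,\partial l(\bar s)+N_S(\bar s)$.*

*Proof.* — Write $e(x)=(a,x(a),b,x(b))$ and $g^+=\max\{g,0\}$. By (iii) we can choose $\rho_i\to\infty$ so slowly that

$$\rho_i\Big(|e(y_i)-\bar s|^2+\int g^+(t,y_i)\,dt\Big)\to0.$$

Minimize

$$l(s)+|s-\bar s|^2+\rho_i|e(x)-s|^2+\int_a^b\{|x-\bar x|^2+\rho_ig^+(t,x)\}\,dt$$

over close $F_i$-trajectories and points $s\in S$ in a fixed small closed ball about $\bar s$. A minimizer $(a_i,b_i,x_i,s_i)$ exists by (i). The minimum is at most $l(\bar s)+o(1)$.

By (ii), any cluster point $(a,b,x,s)$ is admissible for (P), with $s=e(x)$ and

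$$l(s)+|s-\bar s|^2+\int_a^b|x-\bar x|^2\,dt\le l(\bar s).$$

By (H3) it equals $(\bar a,\bar b,\bar x,\bar s)$. The localizing constraints are therefore inactive for large $i$. Minimality in $s$ gives

$$\zeta_i:=2\rho_i(e(x_i)-s_i)\in\partial l(s_i)+2(s_i-\bar s)+N_S(s_i). \tag{3.3}$$

Now freeze $s=s_i$. We use the following case of [17], Cor. 2.2. Let a free-time problem have dynamics as in (i), a smooth endpoint cost, and no endpoint or state constraints. Then a strong local solution admits $(\lambda,p)\ne0$ satisfying the Hamiltonian inclusion, with $(-H|_a,p(a),H|_b,-p(b))$ equal to $\lambda$ times the gradient of the cost.

Apply this with an additional state for the integral. Its costate is the constant $-\lambda$. If $\lambda=0$, then $p(a_i)=0$, and Gronwall's inequality gives $p\equiv0$. So we may take $\lambda=1$, and

$$(-\dot p+2(x_i-\bar x),\ \dot x_i)\in\partial H_i(t,x_i,p)-\rho_i\,\partial_xg^+(t,x_i)\times\{0\}.$$

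We have $\partial_xg^+\subseteq\operatorname{co}(\{0\}\cup\partial_x^+g)$; see [17], proof of Lemma 3.2. Measurable selection thus yields (3.1), with $0\le\dot\mu_i\le\rho_i$ and $\gamma_i\in\partial_x^+g(t,x_i)$ where $\dot\mu_i>0$. By (H1), $g^+$ vanishes near both endpoints. Hence the endpoint vector in the statement differs from $\zeta_i$ by $o(1)$.

Divide all multipliers by $1+\|p\|_\infty+\|\mu_i\|$ to obtain (3.2). The endpoint vectors are now bounded, and we pass to the limit in (3.3) using the closed graphs of $\partial l$ and $N_S$.

The multifunction $\partial_x^+g$ is bounded and convex-valued, with closed graph. For such a multifunction, weak\* limits of $\mu_i$ and $\gamma_i\mu_i$ have the form $\mu$ and $\gamma\mu$, and inherit the selection and support conditions ([19], Lemma 4.5, as applied in [17], Section III). This gives (2.3). ////

## IV. PROOF OF THEOREM 2.1

### The smoothed problems

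Let $w^i,W^i_j,R^i_j$ be the convolutions in $z$ of $w,W_j,R_j$ with a smooth probability density supported in the ball of radius $1/i$. On $\Omega_{\omega/2}$ they obey the bounds in (A2). Put $\varepsilon_i=K\sup|w^i-w|\to0$ and

$$F_i(t,x)=G(t,x,w^i(t,x))+\varepsilon_iB.$$

Then $F\subseteq F_i\subseteq F+2\varepsilon_iB$, and $F$ is uniformly continuous. So (i)-(iii) hold with $y_i=\bar x$, and Lemma 3.1 applies.

Write $z_i(t)=(t,x_i(t))$ and $P_i(t)=p_i(t)-\int_{a_i}^t\gamma_i\,d\mu_i$. Until we pass to the limit, derivatives of $H$ are evaluated at $(t,x_i(t),w^i(z_i(t)),p_i(t))$. Where $p_i\ne0$, inclusion (3.1) reads

$$\dot x_i=v_i:=H_p+\varepsilon_i\frac{p_i}{|p_i|},\qquad\dot P_i=r_i-H_x-\sum_jH_{w_j}\nabla_xw_j^i(z_i).$$

The second equation also holds where $p_i=0$, with our convention, since the $x$-component of $\partial H_i$ vanishes there.

Define functions of $z$ by

$$\Psi^i_t(z)=\sum_jH_{w_j}\,W_j^i(z,v_i(t)).$$

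For large $i$, we have $\operatorname{dist}(v_i(t),F(z))<c$ whenever $|z-z_i(t)|\le1/i$. Thus (2.4) holds for the convolutions at $(z_i(t),v_i(t))$, and

$$\dot P_i=U_i-D\Psi_t^i(z_i(t))\,\dot z_i(t),\qquad U_i=r_i-H_x+\sum_jH_{w_j}R^i_j(z_i,v_i). \tag{4.1}$$

Set $\Xi_i(s,t)=\Psi^i_s(z_i(t))-\Psi^i_s(z_i(s))$. For fixed $i$, the map $t\mapsto\Psi_t^i$ is continuous with values in $C^1$. Hence the Riemann sums of $\Xi_i$ converge to the integral of $D\Psi^i_t(z_i)\dot z_i$.

### An estimate independent of the smoothing

In this subsection $C$ has the dependence stated in the theorem. Let $J\subseteq[a_i,b_i]$ be a compact interval of length $\ell\le1$. Put $N=\max_J|p_i|$, and let $Q$ be the $\beta$-Hölder seminorm of $P_i$ on $J$. It is finite because $P_i$ is Lipschitz.

Consider the $C^\beta$-valued map

$$(t,x,w,p)\mapsto\sum_jH_{w_j}(t,x,w,p)\,W^i_j\big(\cdot\,,H_p(t,x,w,p)+\varepsilon_ip/|p|\big).$$

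It is positively homogeneous of degree one in $p$. By (A1) and (A2), for $|p|=1$ it is bounded, Lipschitz in $(x,w,p)$ and $\alpha$-Hölder in $t$. Its extension by zero at $p=0$ is therefore globally Lipschitz in $p$. Also $x_i$ is Lipschitz and $w^i\circ z_i$ is $\beta$-Hölder, uniformly in $i$. Since $\alpha\le\beta$, we get for $s\le u$ in $J$

$$\begin{aligned}[\Psi^i_s-\Psi^i_u]_\beta&\le C\{N(u-s)^\alpha+|p_i(u)-p_i(s)|\}\\&\le C\{(N+Q\ell^{\beta-\alpha})(u-s)^\alpha+\mu_i(s,u]\}.\end{aligned}$$

Now

$$\Xi_i(s,t)-\Xi_i(s,u)-\Xi_i(u,t)=(\Psi_s^i-\Psi_u^i)(z_i(t))-(\Psi_s^i-\Psi_u^i)(z_i(u)).$$

Lemma 1.1 and (4.1) therefore yield, for $s<t$ in $J$,

$$\Big|P_i(t)-P_i(s)+\Xi_i(s,t)-\int_s^tU_i\Big|\le C(t-s)^\beta\{(N+Q\ell^{\beta-\alpha})(t-s)^\alpha+\mu_i(s,t]\}. \tag{4.2}$$

We have $|\Xi_i(s,t)|\le CN(t-s)^\beta$ and $|U_i|\le CN+\|r_i\|_\infty$. Dividing (4.2) by $(t-s)^\beta$ gives

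$$Q\le C\{N+Q\ell^\beta+\mu_i(J)+\|r_i\|_\infty\}.$$

If $\ell$ is at most a constant $\ell_0$ independent of $i$, the term in $Q$ on the right can be absorbed:

$$Q\le C\{N+\mu_i(J)+\|r_i\|_\infty\}. \tag{4.3}$$

Moreover $N\le\min_J|p_i|+Q\ell^\beta+K\mu_i(J)$. After reducing $\ell_0$, we obtain

$$N\le2\min_J|p_i|+C\{\mu_i(J)+\|r_i\|_\infty\}.$$

Covering $[a_i,b_i]$ by a bounded number of such intervals gives

$$\begin{aligned}\|p_i\|_\infty&\le C\{\min|p_i|+\|\mu_i\|+\|r_i\|_\infty\},\\ [P_i]_\beta&\le C\{\|p_i\|_\infty+\|\mu_i\|+\|r_i\|_\infty\}.\end{aligned} \tag{4.4}$$

### Convergence analysis

By (3.2) and (4.4), a subsequence of the $P_i$ converges uniformly to some $P\in C^\beta$. Set $p(t)=P(t)+\int_{[\bar a,t]}\gamma\,d\mu$. Then $p_i(t)\to p(t)$ except at atoms of $\mu$. Since the $\mu_i$ vanish near the endpoints, $p_i(a_i)\to p(\bar a)$ and $p_i(b_i)\to p(\bar b)$.

Lemma 3.1 and the continuity of $H$ give (2.1)-(2.3). By (3.2) and (4.4), $\lambda+|p(\bar a)|+\|\mu\|>0$. If $\mu=0$, then $p_i\to p$ uniformly and (4.4) gives (2.7). At almost every point where $p\ne0$ we have $\dot x_i\to H_p(t,X(t))$. As $\dot x_i\to\dot{\bar x}$ weakly, $\dot{\bar x}=v$ a.e. on that set.

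Let $\Xi$ and $U$ be defined like $\Xi_i$ and $U_i$, from the unsmoothed data and $(\bar x,p,v)$, with $r_i$ omitted. If $s,t\in(\bar a,\bar b)$ are not atoms of $\mu$, then $\Xi_i(s,t)\to\Xi(s,t)$. This includes the case $p(s)=0$, since $|H_w|\le C|p|$. Similarly $U_i\to U$ boundedly a.e. Thus (4.2) and (4.3) give, for $0<t-s<\ell_0$,

$$\Big|P(t)-P(s)+\Xi(s,t)-\int_s^tU\Big|\le C(t-s)^\beta\{(t-s)^\alpha+\mu(s,t]\}.$$

This extends to atoms by right continuity, and to the endpoints by continuity. Sum it over a partition of $[\bar a,t]$ with mesh $\Delta$. The total error is $O(\Delta^{\alpha+\beta-1}+\Delta^\beta)$. Hence the limit in (2.6) exists and (2.5) holds. ////

## V. PROOF OF THEOREM 2.2

### The smoothed problems

We smooth $m_j$ on a much finer scale than the time dependence. This will make the Hamiltonian almost autonomous while a jump is being crossed.

Let $\delta_i\to0$. Let $m_j^i$ be the convolution of $m_j$ with a smooth probability density supported in $(-\delta_i^2,\delta_i^2)$, and put $w^i_j=m_j^i\circ\tau_j$. Define

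$$H^i(t,x,w,p)=\int H\big(t-\delta_it',\,x-\delta_ix',\,w-\delta_iw',\,(I+\delta_iA)p\big)\,\rho(t')\,\rho_0(x',w',A),$$

where $A$ ranges over $n\times n$ matrices, and $\rho,\rho_0$ are smooth probability densities supported in unit balls. We write $\rho_i*f$ for the resulting average of a function $f$ of time.

The function $H^i$ is sublinear in $p$, so it is the support function of a compact convex set $G^i(t,x,w)$. It is smooth for $p\ne0$. Indeed, near $p_0\ne0$ write $p=L(p)p_0$ with $L(p)=I+(p-p_0)p_0^{\mathsf T}/|p_0|^2$, and use $(I+\delta_iA)L(p)$ as variable of integration. We have

$$|H^i|+|H^i_x|+|H^i_w|\le C|p|,\qquad|H^i_t|\le C|p|/\delta_i. \tag{5.1}$$

Evaluating $H^i$ at $p=-\nabla_x\tau_j$ shows that, for large $i$,

$$D_v\tau_j(t,x)\ge c/2\qquad\text{for }v\in G^i(t,x,w). \tag{5.2}$$

Put $F_i(t,x)=G^i(t,x,w^i(t,x))$. Property (i) of Section III is clear.

Let $F_i$-trajectories $x_i$ converge uniformly to $x$. By (5.2), $\tau_j(t,x(t))$ is strictly increasing. Hence $w^i(t,x_i(t))\to w(t,x(t))$ outside a countable set. For almost every $t$, $H^i(t,\cdot)\to H(t,\cdot)$ locally uniformly, by Lebesgue's theorem on a countable dense set and the Lipschitz bounds. Consequently

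$$F_i(t,x_i(t))\to F(t,x(t))\quad\text{in the Hausdorff metric, for a.e. }t. \tag{5.3}$$

Weak convergence of the derivatives and convexity give (ii).

To prove (iii), let $y_i(\bar a)=\bar x(\bar a)$, and let $\dot y_i(t)$ be the point of $F_i(t,y_i(t))$ nearest to $\dot{\bar x}(t)$. Carathéodory's theorem gives such an arc up to time $\bar b$, or until $|y_i-\bar x|=\omega/4$. It suffices to show that any subsequential limit $y$ equals $\bar x$ on its interval of definition.

Suppose not, and let $t_0$ be the last time up to which $y=\bar x$. For $t>t_0$ put $D(t)=\max_{[t_0,t]}|y-\bar x|>0$. Put also $\theta_j(s)=\tau_j(s,y(s))$ and $\bar\theta_j=\tau_j\circ\bar z$. By (5.3) and (H2),

$$D(t)\le K(t-t_0)D(t)+K\sum_j\int_{t_0}^t|m_j(\theta_j(s))-m_j(\bar\theta_j(s))|\,ds.$$

If $u$ lies between $\theta_j(s)$ and $\bar\theta_j(s)$, then $|\bar\theta_j(s)-u|\le CD(t)$. For given $u$, this confines $s$ to a set of measure at most $CD(t)$. By Fubini's theorem, the $j$-th integral is at most

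$$CD(t)\,\{m_j(\bar\theta_j(t_0)+C(t-t_0))-m_j(\bar\theta_j(t_0))\}.$$

The last factor tends to zero as $t\downarrow t_0$. Thus $D(t)\le o(1)D(t)$, a contradiction. This proves (iii).

### Convergence analysis

Apply Lemma 3.1. Write $z_i=(t,x_i)$, $X_i=(x_i,w^i(z_i),p_i)$ and $\theta_{ji}=\tau_j\circ z_i$. Let $\zeta_i=(\xi_i,\pi_i,\dot x_i)$ be the gradient of $H^i(t,\cdot)$ at $X_i(t)$ where $p_i\ne0$. Set $\zeta_i=(0,0,\dot x_i)$ where $p_i=0$. Put

$$d\nu_{ji}=d(m_j^i\circ\theta_{ji}),\qquad\eta_{ji}=\pi_{ji}/\dot\theta_{ji}.$$

Then (3.1) becomes

$$dp_i=(r_i-\xi_i)\,dt-\sum_j\eta_{ji}\nabla_x\tau_j(z_i)\,d\nu_{ji}+\gamma_i\,d\mu_i. \tag{5.4}$$

By (5.1) and (5.2), $|\xi_i|+|\eta_{ji}|\le C|p_i|$. The nonnegative measures $\nu_{ji}$ have bounded mass, so Gronwall's inequality gives

$$\|p_i\|_\infty\le C\{|p_i(a_i)|+\|\mu_i\|+\|r_i\|_\infty\}. \tag{5.5}$$

The distribution functions of the $\nu_{ji}$ converge outside the crossing times, including at both ends by (B2). Hence $\nu_{ji}\to\nu_j$ weak\*. Along a subsequence, $(\xi_i,\pi_i)\to(\xi,\pi)$ weakly in $L^2$, and $\eta_{ji}\nu_{ji}\to\eta_j\nu_j$ weak\* with $\eta_j$ bounded.

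Define $p$ by (2.9) and $p(\bar a)=\lim p_i(a_i)$. Then

$$X_i(t_i)\to X(t)\quad\text{if }t_i\to t\text{ and }t\text{ is neither a crossing time nor an atom of }\mu. \tag{5.6}$$

In particular this holds at the endpoints. Lemma 3.1 gives (2.1) and (2.3), while (3.2) and (5.5) give nontriviality. Since

$$H^i(a_i,X_i(a_i))=(\rho_i*H(\cdot,X(\bar a)))(a_i)+o(1),$$

and similarly at $b_i$, we also have (2.2).

For the remaining assertions, note that $\langle\zeta_i(t),Y\rangle$ is at most the directional derivative of $H^i(t,\cdot)$ at $X_i(t)$ in the direction $Y$. This is true also when $p_i(t)=0$. Difference quotients of $H^i$ are averages of difference quotients of $H$, at points and in directions displaced by $O(\delta_i)$. So for fixed $r$, $Y$ and large $i$,

$$\langle\zeta_i(t),Y\rangle\le(\rho_i*\sigma_r(\cdot,X';Y))(t)+C\delta_i|Y|\qquad\text{if }|X_i(t)-X'|<r/2. \tag{5.7}$$

*Proof of (a).* Almost every $t$ satisfies (5.6) and is a Lebesgue point of all the functions $\sigma_r(\cdot,X';Y)$ with rational $r,X',Y$. At such a point, choose $|X'-X(t)|<r/4$. Then (5.7) gives

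$$\limsup_i\langle\zeta_i(t),Y\rangle\le\sigma_{2r}(t,X(t);Y).$$

Letting $r\to0$, we find $\operatorname{dist}(\zeta_i(t),\partial H(t,X(t)))\to0$. Mazur's theorem yields the inclusion in (a).

Split $m_j=m^a+m^s$ into absolutely continuous and singular parts, and mollify each. The $\theta_{ji}$ are uniformly bi-Lipschitz and converge uniformly to $\bar\theta_j$. Approximating $(m^a)'$ in $L^1$ by continuous functions, we see that

$$(m^{a,i})'\circ\theta_{ji}\to(m^a)'\circ\bar\theta_j\quad\text{in }L^1.$$

The corresponding part of $\eta_{ji}\nu_{ji}$ therefore tends to $\pi_j\,(m^a)'(\bar\theta_j)\,dt$. The limit of the other part is dominated by a multiple of the singular measure $d(m^s\circ\bar\theta_j)$. Comparing absolutely continuous parts completes (a).

*Proof of (b).* Let $t$ satisfy (5.6). By (5.7), every cluster point of $\zeta_i(s)$ as $(i,s)\to(\infty,t)$, with $s$ outside a null set, lies in $\partial^eH(t,X(t))$. On this convex compact set $D_{v'}\tau_j\ge c$, as one sees from (B1) by taking $Y=(0,0,-\nabla_x\tau_j)$. The ratios $\pi'_j/D_{v'}\tau_j$ thus form a compact interval $\Lambda(t)$.

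Given $\varepsilon>0$, the functions $\eta_{ji}$ lie within $\varepsilon$ of $\Lambda(t)$ a.e. on a neighbourhood of $t$, for large $i$. The same is then true of $\eta_j$, $\nu_j$-a.e. on that neighbourhood. So $\eta_j(t)\in\Lambda(t)$ if $t$ is a Lebesgue point of $\eta_j$ with respect to $\nu_j$. The atoms of $\mu$ which are not crossing times form a $\nu_j$-null set, and (b) follows.

*Proof of (c).* Let $t$ be a crossing time for $j$. By (B2), $\mu_i$ vanishes near $t$ for large $i$. Define $t_i^\pm$ by $\theta_{ji}(t_i^\pm)=\bar\theta_j(t)\pm\delta_i^2$, and put $J_i=[t_i^-,t_i^+]$. These intervals shrink to $t$ and have length $O(\delta_i^2)$.

By the choice of mollifier, $w^i_j(z_i(t_i^\pm))\to\bar w_j(t\pm)$. The other coefficients are continuous at $t$. Hence the mass of $\sum_q\nu_{qi}$ in $[t-r,t+r]\setminus J_i$ tends to zero as first $i\to\infty$ and then $r\to0$. With (5.4), this gives

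$$X_i(t_i^\pm)\to X(t\pm),\qquad\int_{J_i}\eta_{ji}\,d\nu_{ji}\to\eta_j(t)\nu_j(\{t\}).$$

Also $\nu_{qi}(J_i)\to0$ for $q\ne j$.

Let $h_i(s)=H^i(s,X_i(s))$. The chain rule and (5.4) give, near $t$,

$$dh_i=\{H^i_t+\langle\dot x_i,r_i\rangle\}\,ds+\sum_q\eta_{qi}\,\partial_t\tau_q(z_i)\,d\nu_{qi}.$$

This holds also a.e. on $\{p_i=0\}$, where $\dot h_i$, $\dot p_i$ and $r_i$ vanish. By (5.1), the first term contributes $O(\delta_i)$ on $J_i$. Therefore

$$h_i(t_i^+)-h_i(t_i^-)\to\eta_j(t)\,\nu_j(\{t\})\,\partial_t\tau_j.$$

By (5.1) again, replacing the time argument $t_i^+$ of $H^i$ by $t_i^-$ costs $O(\delta_i)$. The same difference thus equals $(\rho_i*f)(t_i^-)+o(1)$, where $f(s)=H(s,X(t+))-H(s,X(t-))$. Its limit lies in $\operatorname{co}\operatorname{ess}_{s\to t}f(s)$. ////

## VI. PROOF OF THEOREM 2.3

### Above the threshold

Extend $\varphi$ and $\psi$ by constants. To meet the global bounds in (H2) and (A1), truncate the variable $w$ smoothly outside the range of the coefficient.

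Suppose first that $\alpha\le\beta$. Then (Q) satisfies (A1) and (A2), with a single family of layers $\tau=x_1$. Apply Theorem 2.1 to a strong local minimizer. We have $\mu=0$ and $p(1)=(0,-\lambda)$, so nontriviality excludes $p\equiv0$. By (2.7), $p/|p|$ has a $\beta$-Hölder bound which does not depend on the minimizer or on $\omega$. The same holds for $\dot x_1=2+p_1/|p|$.

If $\beta<\alpha$, take $x_1$ as independent variable and $(t,x_2)$ as state. The dynamics become

$$\frac{d}{dx_1}(t,x_2)\in\{(u_1,\ u_2-\langle\varphi(t),\psi(x_1)\rangle u_1):u\in E\},$$

where $E=\{(1,v_2)/v_1:v\in(2,0)+B\}$ is a solid ellipse on which $u_1\ge1/3$. This is a free-time problem with the terminal constraint $t=1$, on an interval of length at most $3$. The change of variable preserves strong local minimality.

The support function of $E$ is smooth away from the origin. So Theorem 2.1 applies with the exponents interchanged. The costate is again nonzero, since its second component has terminal value $-\lambda$. By (2.7), $dt/dx_1$ has a uniform $\beta$-Hölder bound, and hence so has $\dot x_1$.

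In both cases the closure of $\mathcal M$ consists of $C^1$ functions. Functions with a corner are dense in $\mathcal Y$, and (a) follows.

### At and below the threshold

Increasing the exponents if necessary, we assume $\alpha+\beta=1$. Let $L(v)=-\sqrt{1-(v-2)^2}$, so that $L''\ge1$ on $(1,3)$. The least value of $x_2(1)$ compatible with $x_1=y$ is

$$\mathcal J(y)=\int_0^1\{L(\dot y)-\langle\varphi(t),\psi(y)\rangle\}\,dt.$$

This functional is lower semicontinuous on $\mathcal Y$, and its local minimizers belong to $\mathcal M$.

Call $\bar y\in\mathcal Y$ *regular* if it is smooth, $1<\dot{\bar y}<3$ and $\dot{\bar y}(1)=2$. Regular arcs are dense in $\mathcal Y$. Fix one, and extend it smoothly to $[0,3]$ with slope in $(1,3)$. Suppose that $\varphi,\psi$ are smooth and that on $[0,1]$

$$\langle\varphi,\psi'(\bar y)\rangle=-\frac d{dt}L'(\dot{\bar y}),\qquad\langle\varphi,\psi''(\bar y)\rangle<0. \tag{6.1}$$

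Then $u\mapsto-\langle\varphi(t),\psi(u)\rangle$ is convex near $\bar y(t)$, uniformly in $t$. Integrating by parts and using $L'(2)=0$, we obtain for $y$ uniformly near $\bar y$

$$\mathcal J(y)-\mathcal J(\bar y)\ge\tfrac12\int_0^1|\dot y-\dot{\bar y}|^2\,dt.$$

So $\bar y$ is a strict local minimizer. We shall achieve (6.1) by perturbations which are small in $C^\alpha\times C^\beta$.

**LEMMA 6.1.** — *Let $\varphi,\psi$ be smooth, with $\varphi$ nowhere zero. Let $\varepsilon>0$, and let $f$ be smooth on $[0,1]$ with $|f|\le\varepsilon^2$. For all small $\delta>0$ there are smooth $\varphi_\delta,\psi_\delta$ with*

$$|\varphi_\delta|\le2\varepsilon\delta^\alpha,\quad|\varphi_\delta'|\le2\varepsilon\delta^{\alpha-1},\quad|\psi_\delta|\le2\varepsilon\delta^\beta,\quad|\psi_\delta'|\le2\varepsilon\delta^{\beta-1}, \tag{6.2}$$

*such that $\tilde\varphi=\varphi+\varphi_\delta$ and $\tilde\psi=\psi+\psi_\delta$ obey, on $[0,1]$,*

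$$\langle\tilde\varphi,(\tilde\psi\circ\bar y)'\rangle=\langle\varphi,(\psi\circ\bar y)'\rangle+f,\qquad\langle\tilde\varphi,\tilde\psi''(\bar y)\rangle<0. \tag{6.3}$$

*Proof.* — Choose a smooth orthonormal pair $e_1(t),e_2(t)$ on $[0,3]$ which is orthogonal to $\varphi(t)$ for $t\in[0,1]$. Put

$$r=\cos(t/\delta)\,e_1+\sin(t/\delta)\,e_2,\qquad r^\perp=-\sin(t/\delta)\,e_1+\cos(t/\delta)\,e_2.$$

Then $r'=\delta^{-1}r^\perp+\tilde r$, where $\tilde r=O(1)$ and $\tilde r'=O(1/\delta)$. Define

$$\psi_\delta=\varepsilon\delta^\beta\,r\circ\bar y^{-1},\qquad\varphi_\delta=\varepsilon\delta^\alpha(r+\kappa r^\perp),$$

with a function $\kappa$ to be chosen.

Write $\Phi=\psi\circ\bar y$ and $\tilde\Phi=\tilde\psi\circ\bar y$. Since $\langle\varphi,r^\perp\rangle=0$ and $\alpha+\beta=1$,

$$\langle\tilde\varphi,\tilde\Phi'\rangle-\langle\varphi,\Phi'\rangle=\kappa(\varepsilon^2+A_\delta)+A^0_\delta,$$

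where

$$\begin{aligned}A_\delta&=\varepsilon\delta^\alpha\langle r^\perp,\Phi'\rangle+\varepsilon^2\delta\langle r^\perp,\tilde r\rangle,\\ A^0_\delta&=\varepsilon\delta^\beta\langle\varphi,\tilde r\rangle+\varepsilon\delta^\alpha\langle r,\Phi'\rangle+\varepsilon^2\delta\langle r,\tilde r\rangle.\end{aligned}$$

Both functions are $o(1)$, with derivatives $o(1/\delta)$. Take $\kappa=(f-A^0_\delta)/(\varepsilon^2+A_\delta)$. This gives the equation in (6.3). Also $|\kappa|\le1+o(1)$ and $\kappa'=o(1/\delta)$, which yields (6.2).

Next, $\tilde\Phi''=-\varepsilon\delta^{\beta-2}r+O(\delta^{\beta-1})$ and $\langle\varphi,r\rangle=0$. Hence

$$\langle\tilde\varphi,\tilde\Phi''\rangle=-\varepsilon^2/\delta+O(\delta^{\beta-1}).$$

Finally,

$$\dot{\bar y}^2\langle\tilde\varphi,\tilde\psi''(\bar y)\rangle=\langle\tilde\varphi,\tilde\Phi''\rangle-(\ddot{\bar y}/\dot{\bar y})\langle\tilde\varphi,\tilde\Phi'\rangle.$$

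The last term is bounded, so the left side is negative for small $\delta$. ////

Start from any smooth pair $(\varphi^0,\psi^0)$. After an arbitrarily small translation, $\varphi^0$ is nowhere zero, because a smooth curve has measure zero in $\mathbb R^3$. Given $\varepsilon>0$, choose an integer $M\ge1$ so large that

$$f=\frac1M\Big\{-\dot{\bar y}\,\frac d{dt}L'(\dot{\bar y})-\langle\varphi^0,(\psi^0\circ\bar y)'\rangle\Big\}$$

obeys $|f|\le\varepsilon^2$. Apply Lemma 6.1 $M$ times in succession with this $f$. The first coefficient stays nowhere zero, and the final pair satisfies (6.1).

The Hölder norms of the $M$ perturbations do not add up. Indeed, (6.2) gives $[\varphi_\delta]_\alpha\le4\varepsilon$. Let $u$ be the sum of the earlier perturbations of $\varphi$, and suppose $\|u\|_\infty<\varepsilon$ and $[u]_\alpha<5\varepsilon$.

- For $|t-s|\le\delta^{1/2}$, the Hölder quotient of $u$ is at most $\|u'\|_\infty\delta^{(1-\alpha)/2}$.
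- For $|t-s|>\delta^{1/2}$, the Hölder quotient of $\varphi_\delta$ is at most $4\varepsilon\delta^{\alpha/2}$.

So $u+\varphi_\delta$ obeys the same two strict bounds when $\delta$ is small enough. The same argument applies to $\psi$. Thus the smooth pairs for which $\bar y$ is a strict local minimizer are dense in the Banach space $Z$ obtained by closing the smooth pairs in $C^\alpha\times C^\beta$.

Let $\mathcal U\subseteq\mathcal Y$ be nonempty and open, and take a regular $\bar y\in\mathcal U$. For each of the pairs just constructed, choose a closed ball about $\bar y$ which lies in $\mathcal U$ and on whose bounding sphere $\mathcal J>\mathcal J(\bar y)$. By compactness and lower semicontinuity, the minimum on that sphere exceeds $\mathcal J(\bar y)$. This persists for all uniformly nearby coefficients. For those coefficients, $\mathcal J$ attains its minimum over the ball at an interior point, so $\mathcal M$ meets $\mathcal U$.

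The pairs for which $\mathcal M\cap\mathcal U\ne\varnothing$ therefore contain an open dense subset of $Z$. Let $\mathcal U$ run through a countable base of $\mathcal Y$ and apply Baire's theorem. This proves (b). ////

### The role of smoothness

No exchange of exponents gives the estimate in part (a) for Hamiltonians which are merely Lipschitz in $w$. Replace $-\langle\varphi(t),\psi(x_1)\rangle$ in (Q) by $|\varphi(t)-\psi(x_1)|$, with coefficients in $\mathbb R^2$. For a regular $\bar y$, take

$$\varphi(t)=M\delta(\cos(t/\delta),\sin(t/\delta)),\qquad\psi=\varphi\circ\bar y^{-1},\qquad M=6\max\Big|\frac d{dt}L'(\dot{\bar y})\Big|.$$

Then $|\varphi(t)-\psi(u)|\ge M|u-\bar y(t)|/6$ whenever $|u-\bar y(t)|\le\delta$. The integration by parts used after (6.1) shows that $\bar y$ is a strict local minimizer. Yet $\bar y$ was an arbitrary regular arc, and both coefficients tend to zero in every Hölder norm of exponent less than one.
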